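# The Sample Complexity of Well-Specified Multi-Stage Classifier Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage classifier buys up to $K$ measurements in a fixed order and may stop after any of them. We determine how many examples are needed to approach its Bayes risk when neither the data distribution nor the cost-to-go is modelled. We assume that labels are binary, that all measurements together cost no more than one error, and that each binary decision of the Bayes system lies in a given class of at most $2^d$ functions. The minimax excess risk from $n\ge d$ examples is then of order $\min\{\sqrt{Kd/n},(d/n)^{1/3}\}$. Thus $O(d/\epsilon^3)$ examples suffice for any number of stages.

We also give a one-pass algorithm that trains one weighted binary classifier at a time. Its running time is linear in the sum of the class sizes. Its excess risk is $O(\sqrt{Kd/n})$ if, before the last stage, the optimal remaining risk is bounded away from $1/2$, and $O(K\sqrt{d/n})$ otherwise. Finally, every learner that searches the classes one at a time, at most $2^{d/2-12}/K^2$ times, has worst-case excess risk $\Omega(\min\{1,\sqrt{Kd/n}\})$.

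## 1 Introduction

A clinic orders a biopsy only when cheaper tests leave doubt. A checkpoint uses its slow scanner only on passengers whom the fast one cannot clear. Such a system has $K$ stages. Each stage acquires a measurement and then either outputs a label or, at a cost, rejects the example to the next stage.

Trapeznikov, Saligrama and Castañón [1] proposed to learn these systems discriminatively. They showed that each stage of the Bayes system is a pair of oppositely biased binary classifiers. They trained these classifiers one at a time, replacing the unknown cost-to-go by its realized value on each training example. Their analysis covers local convergence and a margin bound for two stages.

This leaves two basic questions. How many examples does it take to approach the Bayes risk when only the decisions are modelled? What is lost by training one classifier at a time?

We study these questions for binary labels and total acquisition cost at most $1$. We call a problem *well specified* if each biased Bayes classifier lies in a given class, of size at most $2^d$. Nothing is assumed about the form of the posteriors or the cost-to-go. For well-specified problems we prove the following.

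**(A)** *Many Stages:* The minimax excess risk is of order $\min\{\sqrt{Kd/n},(d/n)^{1/3}\}$ (Theorems 3 and 4). The system has about $2Kd$ bits of freedom, yet the sample size needed for accuracy $\epsilon$ stops growing once $K$ exceeds $1/\epsilon$.

**(B)** *Global Optimality of Stage-wise Training:* A one-pass algorithm that uses only weighted binary learners and point-wise costs-to-go has excess risk $O(\sqrt{\Gamma Kd/n})$ (Theorem 2). One can always take $\Gamma=K+2$. One can take $\Gamma=1/\gamma$ if the optimal remaining risk before the last stage is at most $1/2-\gamma$. For constant $\gamma$, the algorithm matches the standard guarantee for exhaustive search over all stages, and it is minimax optimal when $n\ge K^3d$.

**(C)** *The Limit of Stage-wise Training:* A learner that searches one class at a time, at most $2^{d/2-12}/K^2$ times, cannot improve on $\min\{1,\sqrt{Kd/n}\}$, even for $\gamma=1/4$ (Theorem 5). So the rate in (B) is optimal for such learners at constant $\gamma$, and they cannot attain the $K$-free rate in (A).

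The upper bounds also hold for misspecified classes, with an added approximation term. They extend to VC classes at the price of a logarithm.

Both upper bounds use the fact that the posterior is a martingale. For (A), this implies that a missed chance to stop costs at most the price of the next measurement, so most stages can be switched off at random. For (B), it implies that the noise in a point-wise cost-to-go is controlled by what the later stages spend and lose. Slightly overstating the costs during training then compensates for this noise.

### 1.1 Related Work

**Multi-Stage Reject Classifiers:** The VC analysis of Trapeznikov and Saligrama [2] gives a bound of order $\sqrt{Kd\log K/n}$ for joint empirical risk minimization. That minimization is NP-hard already for one linear classifier with a linear rejector [3]. Later work gives a convex surrogate [4], consistency of backward training [5], Bayes-optimal deferral rules [6] and Bayes-consistent losses [7]. We know of no earlier minimax rate for this problem with the correct dependence on $K$.

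**Policy Search and Optimal Stopping:** Training decisions backwards against realized future losses is the method of [8] and [9]. A routine analysis gives each stage its own $n/K$ examples and adds the errors, which yields $K^{3/2}\sqrt{d/n}$. The closest statistical work is by Belomestny [10], who obtains rates for jointly optimized stopping regions with a fixed number of dates. Chen and Goldberg [11] need no function class, but they require a conditional simulator.

**Borrowed Tools:** Placing an online learner at every decision point is an idea of Even-Dar, Kakade and Mansour [12]. Our binary learners are Prod [13] and a perturbed leader on a separating set [14, 15]. Stopping only at random opportunities was studied by Dupuis and Wang [16]. Ma and Tzamos [17] use the supermartingale structure of buying information in a competitive analysis. Summing variances along a trajectory is familiar from reinforcement learning [18], and Lemma 1 adapts the idea behind Doob's upcrossing inequality. Theorem 4 uses Assouad's method [19].

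## 2 Problem Statement

Let $(\mathbf x,y)\sim\mathcal D$, where $\mathbf x=(x_1,\dots,x_K)$, $K\ge2$ and $y\in\{-1,+1\}$. Stage $k$ sees $\mathbf x^k=(x_1,\dots,x_k)$. Rejecting at stage $k$ costs $\delta_{k+1}\ge0$, and stage $K$ cannot reject. Put $c_1=0$ and $c_k=\delta_2+\dots+\delta_k$. **We assume throughout that $c_K\le1$.** A system that exits at stage $\tau$ with label $\hat y$ has risk
$$R=\mathbf E\big[c_\tau+\mathbf 1[\hat y\ne y]\big].$$
Let $R^*$ be the smallest risk of any system. The learner receives $n$ independent, fully measured examples. We write $[t]_+=\max(t,0)$ and $[t]_-=\max(-t,0)$.

### 2.1 Bayesian Setting

Let $e_k^u=\mathrm P(y\ne u\mid\mathbf x^k)$ for $u=\pm1$. The optimal remaining risk $W_k$ and the cost-to-go $\tilde\delta_k$ satisfy the recursion of [1]:
$$W_k=\min\{e_k^+,e_k^-,\tilde\delta_k\},\qquad \tilde\delta_k=\delta_{k+1}+\mathbf E[W_{k+1}\mid\mathbf x^k],\qquad \tilde\delta_K=\infty .$$
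The Bayes risk is $R^*=\mathbf EW_1$.

**A Stage as Two Gates:** Give stage $k$ two $\{0,1\}$-valued functions of $\mathbf x^k$, called gates. Gate $2k-1$ exits with label $+1$, and gate $2k$ exits with label $-1$. The first gate that fires decides, and gate $2K$ always fires. Write $k(j)$ and $u(j)$ for the stage and label of gate $j$. Sums over $j$ run from $1$ to $2K-1$.

The advantage of firing over passing and then acting optimally is
$$\Delta_{2k-1}=\min\{e_k^-,\tilde\delta_k\}-e_k^+,\qquad \Delta_{2k}=\tilde\delta_k-e_k^- .$$
A *Bayes gate* fires where $\Delta_j>0$ and does not fire where $\Delta_j<0$. Where $\tilde\delta_k<1/2$, the two Bayes gates threshold $\mathrm P(y=1\mid\mathbf x^k)$ at $1-\tilde\delta_k$ and at $\tilde\delta_k$. These are the two biased classifiers of [1].

Gate $j$ is chosen from a finite class $\mathcal H_j$. Define the approximation errors
$$\alpha_j=\min_{h\in\mathcal H_j}\mathbf E\big[(1-h)[\Delta_j]_++h[\Delta_j]_-\big],\qquad \alpha=\sum_j\alpha_j,$$
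and let $h_j^\circ$ attain the minimum. The problem is *well specified* if $\alpha=0$, that is, if every class contains a Bayes gate. This condition concerns almost all inputs, including those that the Bayes system classifies at an earlier stage.

We collect the elementary consequences of the recursion that we need.

**Theorem 1.** *For $k<K$, the loss $a_k=\tilde\delta_k-W_k$ from a forced rejection satisfies*
$$a_k=[\Delta_{2k-1}]_++[\Delta_{2k}]_+\le\delta_{k+1}.\tag{1}$$
*For all $k$, the losses from a forced exit are*
$$e_k^+-W_k=[\Delta_{2k-1}]_-,\qquad e_k^--W_k=[\Delta_{2k-1}]_++[\Delta_{2k}]_-.\tag{2}$$
*Every system satisfies*
$$R-R^*=\mathbf E\Big[\sum_{k<\tau}a_k+e_\tau^{\hat y}-W_\tau\Big].\tag{3}$$
*Moreover,*
$$R^*=c_K+\mathrm P(y=1)-\sum_j\mathbf E[\Delta_j]_+.\tag{4}$$

*Proof.* The equalities in (1) and (2) follow from $\min(s,t)=s-[s-t]_+$. Each $e_k^u$ is a martingale, and $W_{k+1}\le e_{k+1}^u$. Hence $\tilde\delta_k\le\delta_{k+1}+\min_ue_k^u$, which gives the inequality in (1).

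The process $c_k+W_k-\sum_{i<k}a_i$ is a martingale with mean $R^*$, so optional stopping gives (3). For (4), apply (3) to the system that always reaches stage $K$ and answers $-1$. ∎

### 2.2 Stage-wise Gains

By (4), it is enough for each gate to lower the risk by $\mathbf E[\Delta_j]_+$. We now show that this much gain remains available after a penalty for variance.

Call $\Gamma$ *admissible* if, for some $\gamma\in(0,1/2]$,
$$\Gamma\ge\frac1\gamma+K\,\mathrm P(B),\qquad B=\big\{W_k>\tfrac12-\gamma\text{ for some }k<K\big\}.\tag{5}$$
The value $K+2$ is always admissible. It is noted in [1] that rejection is useful only when $\tilde\delta_k\le1/2$. If this holds with slack $\gamma$, then $1/\gamma$ is admissible. For example, it suffices that $c_K+W_K\le1/2-\gamma$ almost surely.

Fix $\mu\in(0,1]$ and put $q_k=c_k+\mathbf 1[k=K]$. During training, an exit through gate $j$ is charged the inflated loss
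$$z_j=c_{k(j)}+\mathbf 1[y\ne u(j)]+\mu q_{k(j)}.$$
Given gates $h_1,\dots,h_{2K-1}$, let $\sigma_j$ be the first gate after $j$ that fires. The *gain* of gate $j$ on an example is
$$g_j=z_{\sigma_j}-z_j\in[-1,4].$$
It depends only on the example and the later gates. Since $z_{\sigma_{j-1}}=z_{\sigma_j}-h_jg_j$, the inflated loss of the system is
$$z_{\sigma_0}=z_{2K}-\sum_jh_jg_j.\tag{6}$$

**Lemma 1.** *Let $\Gamma$ be admissible and let $\beta=\mu/(7\Gamma)$. For any fixed gates used to define the gains,*
$$\sum_j\mathbf E\big[h_j^\circ\,(g_j-\beta g_j^2)\big]\ge\sum_j\mathbf E[\Delta_j]_+-2\alpha-\mu .$$

*Proof.* Fix a gate $j$ with $k=k(j)<K$, and put $u=u(j)$. Let $t$ and $v$ be the stage and label of gate $\sigma_j$. Then $t\ge k$ is a stopping time, and $v$ is determined at time $t$. Write $\mathbf E'$ and $\mathrm P'$ for conditioning on $\mathbf x^k$, and set
$$C=\mathbf E'[c_t-c_k],\qquad S=\mathbf E'[q_t-q_k]=C+\mathrm P'(t=K),\qquad \ell=e_k^u-W_k .$$
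Then $\mathbf E'g_j=A+\mu S$, where
$$A=C+\mathbf E'\big[\mathbf 1[v\ne u](1-2e_t^u)\big].$$
No continuation is better than the optimal one, so $A\ge\Delta_j$.

We first bound the probability that the label changes. The process $e^u$ is a martingale and $c+W$ is a submartingale. Therefore $\mathbf E'[e_t^u-W_t]\le C+\ell$. Since $e_t^u\ge W_t$,
$$\mathbf E'\big[\mathbf 1[v\ne u](1-2W_t)\big]\le(A-C)+2(C+\ell)=A+C+2\ell .$$
The factor $1-2W_t$ is nonnegative, and it is at least $2\gamma$ unless $t=K$ or $B$ occurs. As $2\gamma\le1$,
$$\mathrm P'(v\ne u)\le\frac{A+S+2\ell}{2\gamma}+\mathrm P'(B).$$

Next we bound the second moment. The cost part of $g_j$ lies between $0$ and $\min\{3,2(q_t-q_k)\}$. So $g_j^2\le12(q_t-q_k)+2\cdot\mathbf 1[v\ne u]$, and
$$\mathbf E'g_j^2\le\frac{A+7S+2\ell}{\gamma}+2\mathrm P'(B).$$

Put $\kappa=\beta/\gamma\le\mu/7$. The inflation term $\mu S$ covers $7\kappa S$. By (1) and (2), $\ell\le[\Delta_j]_-+\delta_{k+1}$. Hence
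$$\begin{aligned}\mathbf E'[g_j-\beta g_j^2]&\ge(1-\kappa)\Delta_j-2\kappa\ell-2\beta\,\mathrm P'(B)\\&\ge\Delta_j-\kappa\big(|\Delta_j|+2\delta_{k+1}\big)-2\beta\,\mathrm P'(B).\end{aligned}$$

Multiply by $h_j^\circ$ and take expectations. We have $\mathbf E[h_j^\circ\Delta_j]=\mathbf E[\Delta_j]_+-\alpha_j$ and $\mathbf E[h_j^\circ|\Delta_j|]\le\mathbf E[\Delta_j]_++\alpha_j$. So the $j$th term falls short of $\mathbf E[\Delta_j]_+-2\alpha_j$ by at most
$$\kappa\big(\mathbf E[\Delta_j]_++2\delta_{k+1}\big)+2\beta\,\mathrm P(B).$$
By (1) and $c_K\le1$, these shortfalls sum over $j\le2K-2$ to at most $5\kappa+4\beta K\mathrm P(B)\le5\beta\Gamma$.

For $j=2K-1$ we have $\mathbf E[g_j\mid\mathbf x]=\Delta_j$ and $g_j^2=1$, so the shortfall is at most $\beta$. The total is at most $6\beta\Gamma\le\mu$. ∎

## 3 Algorithm

Each gate has its own online learner. Unlike in [1], every example is used at every gate, even when an earlier gate fires on it.

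> **Algorithm 1: Stage-wise Training with Inflated Costs**
>
> For $i=1,\dots,n$:
> 1. Independently for each $j$, learner $j$ proposes a gate $h_j^{(i)}\in\mathcal H_j$.
> 2. Compute the gains $g_{j,i}$ of these gates on $(\mathbf x_i,y_i)$ in one backward sweep.
> 3. Pass $(\mathbf x_i,g_{j,i})$ to learner $j$.
>
> Output the gates of a uniformly random round.

The pair $(\mathbf x_i,g_{j,i})$ is a binary example with weight $|g_{j,i}|$, whose target is to fire exactly when $g_{j,i}>0$. Dropping the index $j$, we use either of two learners.

**(a) Multiplicative Weights:** Propose $h$ with probability proportional to $\prod_{r<i}(1+\beta g_rh(\mathbf x_r))$. Put $D(\mathcal H)=\ln|\mathcal H|$.

**(b) Weighted Error Minimization:** Suppose we know inputs $v_1,\dots,v_s$ such that any two members of $\mathcal H$ differ on one of them. Let $\hat g_r=g_r-\beta g_r^2$. Draw fresh independent Laplace variables $\zeta_l$ of scale $4s/\beta$, and propose the maximizer of
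$$\sum_{r<i}\hat g_rh(\mathbf x_r)+\sum_{l\le s}\zeta_lh(v_l).$$
This is one weighted binary error minimization. Put $D(\mathcal H)=4s^2$.

The next lemma follows the arguments of [13–15].

**Lemma 2.** *Let $0<\beta\le1/4$, and consider any sequence $(\mathbf x_i,g_i)$ with $g_i\in[-1,4]$. Let $\bar h_i$ be the probability that the $i$th proposal fires on $\mathbf x_i$. For either learner and every $h\in\mathcal H$,*
$$\sum_i\bar h_ig_i\ge\sum_ih(\mathbf x_i)(g_i-\beta g_i^2)-\frac{D(\mathcal H)}\beta .$$

*Proof.* (a) In round $i$, the logarithm of the total weight grows by $\ln(1+\beta g_i\bar h_i)\le\beta g_i\bar h_i$. The total weight starts at $|\mathcal H|$ and ends no lower than the weight of $h$. Now use $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$.

(b) Only the marginal laws of the proposals matter, so use the same $\zeta$ in every round. Let $f_i$ be the $i$th proposal, which is almost surely unique. Induction on $n$ gives the be-the-leader inequality
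$$\sum_i\hat g_if_{i+1}(\mathbf x_i)\ge\sum_i\hat g_ih(\mathbf x_i)-\sum_l|\zeta_l|.$$
The last sum has mean $4s^2/\beta$.

For any $f\in\mathcal H$, adding $|\hat g_i|(2f(v_l)-1)$ to each $\zeta_l$ raises the score of $f$ relative to every rival by at least $|\hat g_i|$. This offsets the effect of round $i$. So $\mathrm P(f_i=f)$ and $\mathrm P(f_{i+1}=f)$ differ by a factor of at most $e^{\beta|\hat g_i|/4}\le1+\beta|\hat g_i|/2$. Since $\hat g_i^2\le2g_i^2$,
$$\hat g_i\,\mathbf Ef_{i+1}(\mathbf x_i)\le\big(\hat g_i+\tfrac12\beta\hat g_i^2\big)\bar h_i\le g_i\bar h_i .$$
Summing over $i$ completes the proof. ∎

**Theorem 2.** *Let $\Gamma$ be admissible, let $D=\sum_jD(\mathcal H_j)$, and suppose $0<\Gamma D\le n$. Run Algorithm 1 with $\mu=\sqrt{\Gamma D/n}$ and $\beta=\mu/(7\Gamma)$. Its output satisfies*
$$\mathbf ER-R^*\le2\alpha+10\sqrt{\frac{\Gamma D}{n}} .$$

*Proof.* The gates of round $i$ are independent of example $i$, and inflation only increases the loss. By (4), (6) and $q_K\le2$,
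$$\mathbf ER\le R^*+2\mu+\sum_j\mathbf E[\Delta_j]_+-\frac1n\sum_{i,j}\mathbf E\big[h_j^{(i)}(\mathbf x_i)\,g_{j,i}\big].$$
Given the past and example $i$, the proposal $h_j^{(i)}$ is independent of $g_{j,i}$. We may therefore replace it by its firing probability and apply Lemma 2 with $h=h_j^\circ$. Then apply Lemma 1 in each round, conditionally on that round's gates. This gives
$$\mathbf ER-R^*\le2\alpha+3\mu+\frac{D}{\beta n}=2\alpha+10\mu.\qquad∎$$

With learner (a) and $|\mathcal H_j|\le2^d$, we have $D\le2Kd$. The algorithm makes $O(n\sum_j|\mathcal H_j|)$ gate evaluations, whereas exhaustive search examines $\prod_j|\mathcal H_j|$ systems. With learner (b), it solves $n(2K-1)$ weighted binary problems.

## 4 Generalization Error

From now on $d$ is an integer with $1\le d\le n$, and $|\mathcal H_j|\le2^d$.

**Thinned Risk Minimization:** Let $\lambda=(d/n)^{1/3}$. If $K\le1/\lambda$, keep all stages. Otherwise keep stage $K$, and keep each stage $k<K$ independently with probability
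$$p_k=\frac{\delta_{k+1}}{\delta_{k+1}+\lambda}.$$
A dropped stage still acquires its measurement, but it always rejects. Minimize the empirical risk jointly over the gates of the kept stages.

**Theorem 3.** *For every distribution, thinned risk minimization satisfies*
$$\mathbf ER-R^*\le\alpha+4\min\Big\{\sqrt{Kd/n},\ (d/n)^{1/3}\Big\}.$$

*Proof.* Consider the system that uses the gates $h_j^\circ$ at the kept stages. Fix $\mathbf x$, and let $b_k$ indicate that $h_{2k-1}^\circ$ or $h_{2k}^\circ$ fires. In (3), take the exit term together with the terms $a_k$ for which $b_k=0$. By (1) and (2), their sum is at most
$$\sum_j\big((1-h_j^\circ)[\Delta_j]_++h_j^\circ[\Delta_j]_-\big),$$
which has mean $\alpha$.

The remaining terms occur only at dropped stages. The event $\{\tau\ge k\}$ is independent of whether stage $k$ is kept. By (1), the mean of these terms over the thinning is at most
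$$\sum_{k<K}b_k\mathrm P(\tau\ge k)(1-p_k)\delta_{k+1}=\lambda\sum_{k<K}b_k\mathrm P(\tau\ge k)p_k=\lambda\,\mathrm P(\tau<K)\le\lambda .$$

Suppose $m$ of the first $K-1$ stages are kept. We minimize a loss with values in $[0,2]$ over at most $2^{(2m+1)d}$ systems. By Hoeffding's maximal inequality, the expected risk of the minimizer exceeds that of the system above by at most $\sqrt{2(2m+1)d/n}$. Without thinning, this is at most $2\sqrt{Kd/n}$. With thinning, $\mathbf Em\le1/\lambda$, so its mean is at most $\sqrt{6d/(\lambda n)}=\sqrt6\,\lambda$. ∎

**Infinite Classes:** For classes of VC dimension at most $d$, both upper bounds hold up to constants with $d\log(en/d)$ in place of $d$. In Theorem 3, use symmetrization and Sauer's lemma. In Theorem 2, use half the sample to keep one gate for each pattern of values, and run learner (a) on the other half. The representative of a fixed gate disagrees with it with expected probability $O(d\log(en/d)/n)$ [20]. Since $|\Delta_j|\le2$, this adds a lower-order term to $\alpha$.

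The rate in Theorem 3 cannot be improved.

**Theorem 4.** *For all $K\ge2$ and $1\le d\le n$, there are costs and classes with the following property. Every learner has*
$$\mathbf ER-R^*\ge2^{-11}\min\Big\{\sqrt{Kd/n},\ (d/n)^{1/3}\Big\}$$
*on some well-specified distribution for which $\Gamma=4$ is admissible.*

**Stage-wise Learners:** Call a learner *stage-wise* if it accesses the classes only through the following queries. A query names a gate $j$ and a rule that assigns a possibly random score to a function. The members of the list $\mathcal H_j$ are scored independently, and one with the highest score is returned as a function. Ties are broken uniformly.

The scoring rule may depend on the whole sample and on earlier answers. The learner has unlimited computing time and may output any system. Weighted error minimization is such a query, and so is the weak-learner step of boosting. Learner (a) is obtained by adding Gumbel noise to the log-weights.

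**Theorem 5.** *Let $K\ge2$, $Q\ge1$ and $K^2Q\le2^{d/2-12}$. Every stage-wise learner that makes at most $Q$ queries has*
$$\mathbf ER-R^*\ge2^{-13}\min\Big\{1,\ \sqrt{Kd/n}\Big\}$$
*on some well-specified problem with $|\mathcal H_j|\le2^d$ for which $\Gamma=4$ is admissible.*

Both lower bounds are proved in the Appendix. Algorithm 1 meets the query limit once $d$ exceeds a constant multiple of $\log(Kn)$. For $K\ge n/d$, Theorem 5 forces a constant excess risk, while Theorem 3 still gives $O((d/n)^{1/3})$.

## 5 Conclusion

For well-specified binary problems with total cost at most $1$, a small excess risk $\epsilon$ requires $\Theta(d\min\{K,1/\epsilon\}/\epsilon^2)$ examples. For a fixed admissible $\Gamma\ge4$ and $d$ above a constant multiple of $\log(Kn)$, stage-wise learners within the query limit require $\Theta(Kd/\epsilon^2)$. Algorithm 1 attains this bound with weighted binary learners alone.

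Two gaps remain. When $\Gamma$ is of order $K$, our stage-wise upper and lower bounds differ by a factor of up to $\sqrt K$. When a class can only be searched by weighted error minimization, our guarantee needs a separating set of size $s$ and has $s^2$ in place of $d$.

## References

1. K. Trapeznikov, V. Saligrama, D. Castañón. Multi-stage classifier design. arXiv:1205.4377, 2012.
2. K. Trapeznikov, V. Saligrama. Supervised sequential classification under budget constraints. AISTATS, 2013.
3. H. Mozannar et al. Who should predict? Exact algorithms for learning to defer to humans. arXiv:2301.06197, 2023.
4. J. Wang, K. Trapeznikov, V. Saligrama. An LP for sequential learning under budgets. AISTATS, 2014.
5. J. Wang, K. Trapeznikov, V. Saligrama. Efficient learning by directed acyclic graph for resource constrained prediction. NeurIPS, 2015.
6. W. Jitkrittum et al. When does confidence-based cascade deferral suffice? arXiv:2307.02764, 2023.
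7. S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.
8. J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
9. S. Becker, P. Cheridito, A. Jentzen. Deep optimal stopping. JMLR 20, 2019.
10. D. Belomestny. On the rates of convergence of simulation based optimization algorithms for optimal stopping problems. arXiv:0909.3570, 2009.
11. Y. Chen, D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
12. E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research 34, 2009.
13. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning 66, 2007.
14. V. Syrgkanis, A. Krishnamurthy, R. Schapire. Efficient algorithms for adversarial contextual learning. ICML, 2016.
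15. S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS, 2019.
16. P. Dupuis, H. Wang. Optimal stopping with random intervention times. Advances in Applied Probability 34, 2002.
17. M. Ma, C. Tzamos. Buying information for stochastic optimization. ICML, 2023.
18. M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning 91, 2013.
19. A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
20. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM 36, 1989.

## 6 Appendix

### 6.1 A Family of Distributions

Let every cost equal $\delta=1/(16(K-1))$, so that $c_K=1/16$. The first measurement contains a uniformly random identifier $\xi$. A time $\nu\in\{1,\dots,K,\infty\}$ is drawn from a law that depends on $\xi$. The label is independent of $(\xi,\nu)$, with $\mathrm P(y=1)=1/4$. Stage $k$ displays $y$ if $\nu\le k$, and it is blank otherwise. Then $W_k\le1/4$, so $\Gamma=4$ is admissible.

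Fix $\xi$ and put
$$s_k=\mathrm P(\nu>k\mid\xi),\qquad r_k=\delta\sum_{i<k}s_i+\frac{s_k}4 .$$
Suppose a system exits at stage $k$ on the all-blank input. It pays for stage $i+1$ whenever $i<k$ and $\nu>i$. Given $\nu>k$, it errs with probability at least $1/4$. So its conditional risk is at least $r_k$, and this value is attainable. Its conditional excess risk is therefore at least
$$r_k-\min_tr_t.\tag{7}$$
For a randomized system, condition on its randomness.

The Bayes gate $2k-1$ fires exactly when $+1$ is displayed, so we take its class to be a singleton. For $k<K$, the Bayes gate $2k$ fires when $-1$ is displayed and does not fire when $+1$ is displayed. Every member of $\mathcal H_{2k}$ will do the same. On blank inputs,
$$s_k\Delta_{2k}=\min_{t>k}r_t-r_k.\tag{8}$$

### 6.2 Proof of Theorem 4

**Construction.** Set
$$m=\min\big\{\lfloor K/2\rfloor,\lfloor(n/d)^{1/3}\rfloor\big\},\qquad L=\Big\lfloor\frac K{2m}\Big\rfloor,\qquad \epsilon=\frac1{128}\sqrt{\frac{md}n}.$$
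Then $\epsilon\le1/(128m)<L\delta$. For $g=1,\dots,m$, let $k_g=1+(g-1)L\le K/2$.

The identifiers are the pairs $(g,i)$ with $g\le m$ and $i\le d$. Each carries an unknown sign $\omega_{g,i}$. Given $(g,i)$, let $\nu=k_g$ with probability $1/2$. Otherwise let $\nu=K$ with probability
$$\rho=4\,(c_K-c_{k_g}+\omega_{g,i}\,\epsilon)\in[3/32,\,9/32],$$
and let $\nu=\infty$ with the remaining probability. Direct calculation gives
$$r_k-r_{k_g}\ \begin{cases}\ge1/16,&k<k_g,\\ =(c_k-c_{k_g})/2,&k_g\le k<K,\\ =-\omega_{g,i}\,\epsilon/2,&k=K.\end{cases}$$

By (8), the Bayes gate $2k$ can fire on a blank input of group $g$ only if $k_g\le k<k_g+L$. These ranges are disjoint, so each Bayes gate depends on at most $d$ signs. Let $\mathcal H_{2k}$ contain its at most $2^d$ possible forms.

**Reduction to testing.** From the output system, guess $\omega_{g,i}=+1$ exactly when the all-blank input reaches stage $K$. By (7), the excess risk is at least $\epsilon/2$ times the fraction of wrong guesses.

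Flipping one sign changes the corresponding $\rho$ by $8\epsilon$, and $\rho(1-\rho)\ge1/16$. So the Kullback–Leibler divergence between the two sample laws is at most
$$\frac n{2md}\cdot16\,(8\epsilon)^2=\frac1{32}.$$
Draw the signs uniformly. By Pinsker's inequality, each guess is wrong with probability at least $1/4$. The mean excess risk is thus at least $\epsilon/8$. The bound $m\ge\frac13\min\{K,(n/d)^{1/3}\}$ completes the proof. ∎

### 6.3 Proof of Theorem 5

We hide each Bayes gate among random gates, and arrange that it is nearly independent of the data when viewed alone. Put $\epsilon=\frac1{12}\min\{1,\sqrt{Kd/n}\}$.

**Laws of $\nu$.** For $\theta\in[-3,1]^{K-1}$, define a law $P_\theta$ by
$$s_1=1,\qquad s_{k+1}=(1-4\delta)s_k-4\epsilon\delta\theta_k .$$
Induction gives $\delta\le s_k-s_{k+1}\le5\delta$ and $s_K\ge11/16$. So $P_\theta$ is a probability law on $\{2,\dots,K,\infty\}$. It is affine in $\theta$, and
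$$r_{k+1}-r_k=-\epsilon\delta\theta_k.\tag{9}$$

Suppose $\theta$ and $\theta'$ differ only in coordinate $k$, by at most $1$. The masses at $k+1$ and at $\infty$ then differ by at most $4\epsilon\delta$. The masses between these two differ by at most $16\epsilon\delta^2$, and the earlier masses agree. Hence
$$\chi^2(P_{\theta'}\|P_\theta)\le16\epsilon^2\delta+256(K-1)\epsilon^2\delta^3+32\epsilon^2\delta^2\le19\epsilon^2\delta.\tag{10}$$

**Hidden types.** Assign each identifier, independently, a vector $\theta$ and bits $b_1,\dots,b_{K-1}$ as follows.

| Probability | Bits | Vector |
|---|---|---|
| $1/8$ | all $b_k=0$ | all $\theta_k=1$ |
| $5/8$ | all $b_k=1$ | all $\theta_k=0$ |
| $1/4$ | independent fair bits | $\theta_k=-3b_k$ |

Given the identifier, draw $\nu$ from $P_\theta$. By (8) and (9), firing on blank inputs exactly when $b_k(\xi)=1$ is a Bayes gate. Call it the *planted* gate. The list $\mathcal H_{2k}$ consists of this gate and $2^d-1$ decoys. A decoy's values on blank inputs are independent Bernoulli$(3/4)$ variables, one for each identifier. Every resulting problem is well specified.

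We have $\mathrm P(b_k=1)=3/4$ and $\mathbf E\theta_i=-1/4$. For $i\ne k$ we also have $\mathbf E[\theta_ib_k]=-3/16$. Therefore
$$\mathbf E[\theta_i\mid b_k]=-\tfrac14\quad(i\ne k),\qquad \mathbf E[\theta_k\mid b_k]\in\{-\tfrac12,\tfrac12\}.$$
By affinity, the law of $\nu$ given $b_k$ is $P_{\mathbf E[\theta\mid b_k]}$. By (10), the law of $(b_k,\nu)$ has $\chi^2$-divergence at most $19\epsilon^2\delta$ from the product of its marginals.

Take enough identifiers that the $n$ training identifiers and one test identifier are all distinct with probability at least $1/2$. Condition on distinct values of these identifiers.

**The planted gates are rarely returned.** Use the same random seeds for the learner, the scores and the tie-breaking in all the runs below. The *reference run* is the run with all planted gates deleted. Let $E_k$ be the event that planted gate $2k$ is returned when it alone is restored. Equivalently, it would have won some query of the reference run. If no $E_k$ occurs, the actual run equals the reference run.

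Let $\mathrm P_0$ be the law under which this one planted gate is replaced by an independent decoy. Under $\mathrm P_0$, the $2^d$ members of its list are exchangeable. At most $Q$ of them are returned, so $\mathrm P_0(E_k)\le Q2^{-d}$.

On the variables that determine $E_k$, the true law differs from $\mathrm P_0$ only through the $n$ independent pairs $(b_k(\xi_i),\nu_i)$. The second moment of the likelihood ratio is therefore at most
$$(1+19\epsilon^2\delta)^n\le e^{d/60}\le2^{d/2},$$
where we used $\delta\le1/(8K)$. By the Cauchy–Schwarz inequality,
$$\sum_k\mathrm P(E_k)\le K\sqrt{Q\,2^{-d/2}}\le\frac1{64}.$$

**The reference run has large risk.** Its output is independent of the type and bits of the test identifier. Suppose it exits at stage $k$ on that identifier's all-blank input. By (9), the mean of (7) is
$$\epsilon\delta\Big(\frac{K-k}8+\frac{3(k-1)}8\Big)\ge\frac\epsilon{128}.$$

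The quantity (7) always lies in $[0,3\epsilon/16]$. Its mean in the actual run is thus at least $\epsilon/128-3\epsilon/1024\ge\epsilon/256$. Removing the conditioning leaves at least $\epsilon/512$. Some fixed choice of types and decoys attains this average, which proves the theorem. ∎
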